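\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathbb V}
\newcommand{\mm}{\mathfrak m}
\newcommand{\MM}{\mathfrak M}
\newcommand{\pp}{\mathfrak p}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[Stationary Density of a fDE with Known Equilibrium Point]{Minimax Estimation of the Stationary Density of a Long-Memory Fractional Equation with Known Equilibrium Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a scalar differential equation with additive fractional noise of known level and known Hurst index $H>1/2$. The slopes of the drift lie between two known negative constants, and the stationary solution is observed during a time $T$. When the zero of the drift is known, we prove that the minimax integrated squared risk for the stationary density is of order $\min\{T^{-(2-2H)},T^{-2H/(1+H)}\}$. The lower bound holds for continuous observations, and it is reached from discrete observations with step at most $T^{-2}$. Projection estimators in a fixed basis cannot improve on the long-memory rate $T^{-(2-2H)}$, whatever the model selection rule. They are therefore suboptimal when $H>(\sqrt5-1)/2$.
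\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{s_intro}
Let $X$ be the stationary solution to
\begin{equation}\label{main}
X_t=X_0+\int_0^tb(X_s)ds+\sigma B_t,
\end{equation}
where $B$ is a fractional Brownian motion of Hurst index $H\in(1/2,1)$ and $\sigma\neq0$. We call (\ref{main}) a fDE. Fix $0<\mm<\MM$ and, for $\rho\in[0,\infty]$, let $\D_\rho$ be the set of functions $b:\R\to\R$ such that
\[
|b(0)|\le\rho
\quad\text{and}\quad
-\MM\le\frac{b(y)-b(x)}{y-x}\le-\mm\ ;\ \forall x\neq y.
\]
Such a drift has exactly one zero, the equilibrium point. So $\D_0$ is the model in which this point is known and taken as the origin, and $\D_\rho$ allows an uncertainty of order $\rho$ on it. The drift is unknown, while $H$, $\sigma$, $\mm$ and $\MM$ are known. We estimate the density $f_b$ of $X_0$ from $X_{t_1},\dots,X_{t_n}$, where $t_i=i\Delta$, $\Delta\le1$ and $T:=n\Delta\ge1$.

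For scalar ergodic diffusions ($H=1/2$), the optimal squared risk is of order $1/T$ when the sampling is fine enough (see Kutoyants \cite{K04}, and Amorino and Gloter \cite{AG22}). For fDEs, Bertin et al. \cite{BKPV20} study kernel estimators by means of a concentration inequality for Lipschitz functionals. Marie \cite{M21} uses the same inequality to study the projection estimators
\begin{equation}\label{projection}
\widehat f_m:=\sum_{j=1}^m\left(\frac1n\sum_{i=1}^n\varphi_j(X_{t_i})\right)\varphi_j,
\end{equation}
where $(\varphi_j)$ is an orthonormal family. He bounds their integrated variance by a multiple of $mL(m)T^{-(2-2H)}$, with $L(m)=\sum_{j\le m}\|\varphi_j\|_{\rm Lip}^2$, and proves an oracle inequality for a penalized choice of $m$. Amorino et al. \cite{ANPS24} improve the rates of \cite{BKPV20} under a weaker dissipativity condition, and Pag\`es and Panloup \cite{PP26} bound the Wasserstein error of the occupation measure. These results on fDEs are upper bounds, and none gives a squared error below $T^{-(2-2H)}$. This barrier is familiar in density estimation under long memory since Hall and Hart \cite{HH90}. We know of no published minimax lower bound for $f_b$ when $H>1/2$.

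This paper determines how far the bounds of \cite{M21} can be improved when $H>1/2$. We prove that, if $\Delta\le T^{-2}$, then
\begin{equation}\label{rate}
\inf_{\widehat f}\sup_{b\in\D_\rho}\E(\|\widehat f-f_b\|^2)\asymp
r_\rho(T):=\min\left\{T^{-(2-2H)},\ \rho^2+T^{-\frac{2H}{1+H}}\right\}.
\end{equation}
The lower bound needs no condition on $\Delta$. The main case is the class $\D_0$, which contains the Langevin drifts $-\theta{\rm Id}$, $\theta\in[\mm,\MM]$, the running example of \cite{M21}. There,
\[
r_0(T)=
\begin{cases}
T^{-(2-2H)}&\text{if }H\le(\sqrt5-1)/2,\\
T^{-2H/(1+H)}&\text{if }H\ge(\sqrt5-1)/2.
\end{cases}
\]
So the exponent is not monotone in $H$. It is never smaller than $3-\sqrt5\simeq0.76$, and it tends to $1$ when $H\to1$, whereas $2-2H$ tends to $0$. We also show that projection estimators reach the rate $T^{-(2-2H)}$ and that, in a fixed basis, no choice of $m$ does better. For $H=0.9$, this is $T^{-1/5}$, while the minimax rate is $T^{-18/19}$.

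Let us explain (\ref{rate}). Adding a constant $\eps$ to $b$ moves $f_b$ by about $\eps$, and long memory hides this constant as long as $\eps\le T^{H-1}$. In $\D_0$, the perturbation has to come back to zero at the origin, through a notch of width at least of order $\eps$. The notch is detected from the local oscillations of $X$ as soon as $\eps\gg T^{-H/(1+H)}$. To exploit this, we estimate the differences $b(x)-b(0)$ with squared risk $T^{-2H/(1+H)}$, free of any long-memory term, and we plug the result into $b\mapsto f_b$.

The closest phenomenon we know is in random design regression, where long-memory errors only slow down the estimation of the mean level (Efromovich \cite{E99}, Yang \cite{Y01}). There the design is independent of the noise, while here it is generated by the noise. We deal with this by predictable weights, as in the work of Deshpande et al. \cite{DMST18} and Khamaru et al. \cite{KDLMW21} on adaptive linear regression. Our weights are computed by online gradient descent (Zinkevich \cite{Z03}) over a convex set of alternatives.

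Section \ref{s_prelim} gathers properties of the stationary solution. The lower bound is proved in Section \ref{s_lower}, and projection estimators are treated in Section \ref{s_proj}. The plug-in estimator is built in Section \ref{s_upper}.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $a:=H-1/2$, $q:=1/(1-H)>2$ and $\gamma:=2H/(1+H)<1$. We fix $\alpha\in(2H-1,H)$.
\item $\|.\|_p$ is the norm of $\mathbb L^p(\R,dx)$ and $\|.\|:=\|.\|_2$. For a path $x$ and $k\in\mathbb Z$, $\|x\|_{\alpha,k}$ is the sum of its uniform norm and its $\alpha$-H\"older semi-norm on $[k,k+1]$.
\item The slopes of a function are its difference quotients.
\item Unless otherwise stated, $c$ and $C$ are positive constants depending only on $H,\sigma,\mm,\MM$. They may change from line to line.
\end{enumerate}

\section{Preliminaries: the stationary solution and its density}\label{s_prelim}
Dividing $X$ by a constant preserves the slopes of the drift, and multiplies $b(0)$ and the risk by constants. So we may assume that
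\[
\sigma B_t=\int_\R[(t-s)_+^a-(-s)_+^a]dW_s,
\]
where $W$ is a two-sided Brownian motion. After an integration by parts, this is a pathwise functional of $W$. Let $\F_t$ be generated by the increments of $W$ before time $t$. \emph{Shifting} $W$ by $v\in\mathbb L^2(\R)$ means replacing $dW_s$ by $dW_s+v(s)ds$. It adds $\mathcal Iv(t)dt$ to $\sigma dB_t$, where $\mathcal Iv(t):=a\int_{-\infty}^t(t-s)^{a-1}v(s)ds$. The Hardy--Littlewood inequality (see \cite{SKM93}) and its dual form give
\begin{equation}\label{HL}
\|\mathcal Iv\|_q\le C\|v\|
\quad\text{and}\quad
\E\left(\left|\int_\R\phi\,dB\right|^2\right)\le C\|\phi\|_{1/H}^2.
\end{equation}
We use two classical facts.
\begin{itemize}
\item[(F1)] If $v$ is adapted and vanishes before some deterministic time, the law of $W$ shifted by $v$ has Kullback--Leibler divergence at most $\E(\|v\|^2)/2$ with respect to the law of $W$ (see Lehec \cite{L13}, applied conditionally on the past).
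\item[(F2)] Say that a functional $F$ of $W$ is \emph{$C$-Lipschitz} if any shift by $v$ changes it by at most $C\|v\|$. If $F$ is also real-valued, then $\PP(|F-\E(F)|>r)\le2e^{-r^2/(2C^2)}$, and ${\rm var}(\chi(F))\le C^2\E(\chi'(F)^2)$ for every $C^1$ Lipschitz function $\chi$ (see Bogachev \cite{B98}, Chapters 4 and 5).
\end{itemize}

For $b\in\D_\infty$, the stationary solution $(X_t)_{t\in\R}$ is adapted, and is the pathwise limit of the solutions started from $0$ at a time tending to $-\infty$ (see \cite{H05,GKN09}). If a term $\kappa_tdt$ is added to the equation, the resulting change $d$ of the solution satisfies
\begin{equation}\label{comparison}
\dot d_t=-\beta_td_t+\kappa_t,
\quad\text{so that}\quad
d_t=e^{-\int_s^t\beta}d_s+\int_s^te^{-\int_r^t\beta}\kappa_rdr,
\end{equation}
for some $\beta_t\in[\mm,\MM]$. For stationary solutions one can let $s\to-\infty$, and the first term disappears. A comparison with the fractional Ornstein--Uhlenbeck process then shows that, uniformly in $b\in\D_1$,
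\begin{equation}\label{moments}
\E(\|X\|_{\alpha,0}^2)\le C
\quad\text{and}\quad
\E(|X_t-X_s|^2)\le C|t-s|^{2H}.
\end{equation}
Conditionally on $\F_0$, the process $(X_t)_{t\in[0,1]}$ solves an equation of the form
\begin{equation}\label{conditional}
x_t=\ell_t+\int_0^tb(x_s)ds+\int_0^t(t-s)^adW_s,
\end{equation}
where $\ell$ is a fixed continuous function. The second part of the next lemma is a coupling by control, in the spirit of \cite{H05,ANPS24}.

\begin{lemma}\label{smoothing}
Let $x$ and $\widetilde x$ solve (\ref{conditional}) with data $(\ell,b)$ and $(\widetilde\ell,\widetilde b)$, where $b,\widetilde b\in\D_\infty$ and $\widetilde\ell_t-\ell_t=d_0+\int_0^t\kappa_sds$.
\begin{enumerate}
\item For $t\in(0,1]$, $x_t=\Phi(\zeta)$, where $\zeta$ is standard Gaussian and $\Phi$ is a random function, independent of $\zeta$, with slopes in $[ct^H,Ct^H]$. In particular, $x_t$ has a density bounded by $Ct^{-H}$.
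\item With $w_s:=|\kappa_s|+|(\widetilde b-b)(x_s)|$, the densities $p$ and $\widetilde p$ of $x_1$ and $\widetilde x_1$ satisfy
\[
\|p-\widetilde p\|^2\le C\,\E\left[\left(|d_0|+\int_0^1w_s(1-s)^{-H}ds\right)^2\right].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $\zeta=W_t/\sqrt t$ and freeze the Brownian bridge on $[0,t]$. Increasing $\zeta$ by $\lambda$ adds $\lambda t^{-1/2}r^adr$ to the equation, and (\ref{comparison}) gives the slopes.

(2) Let $d$ solve the Volterra equation
\[
d_t=d_0(1-t^{a+1})+\int_0^te_s\left[1-\left(\frac{t-s}{1-s}\right)^{a+1}\right]ds,
\qquad e_s:=\kappa_s+\widetilde b(x_s+d_s)-b(x_s).
\]
The kernel takes values in $[0,1]$, so Picard's iteration gives an adapted solution. Moreover $d_1=0$, $|e_s|\le w_s+\MM|d_s|$, and $\sup|d|\le e^{\MM}(|d_0|+\int_0^1w)$ by Gronwall's lemma. For $r\in[0,1)$, set
\[
v(r):=-(a+1)\left(d_0+\int_0^re_s(1-s)^{-a-1}ds\right).
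\]
By Fubini's theorem, $d_t=d_0+\int_0^te_sds+\int_0^t(t-r)^av(r)dr$. Hence $x+d$ solves the equation of $\widetilde x$ with $W$ shifted by $v$, and its terminal value is $x_1$. By Minkowski's inequality, $\|v\|\le C|d_0|+C\int_0^1|e_s|(1-s)^{-H}ds$. Since $p$ and $\widetilde p$ are bounded, (F1) gives
\[
\|p-\widetilde p\|^2\le C\|\sqrt p-\sqrt{\widetilde p}\|^2\le C\,{\rm KL}(p,\widetilde p)\le C\,\E(\|v\|^2).\qedhere
\]
\end{proof}

\begin{corollary}\label{stability}
For every $b,\widetilde b\in\D_\infty$, $\|f_b\|_\infty\le C$, $\|f_b'\|\le C$ and
\[
\|f_{\widetilde b}-f_b\|^2\le C\int_\R(\widetilde b-b)^2f_b.
\]
\end{corollary}
\begin{proof}
The first bound follows from Lemma \ref{smoothing}.(1). Drive both stationary solutions by the same noise. By (\ref{comparison}), $|\widetilde X_0-X_0|\le\int_{-\infty}^0e^{\mm s}|(\widetilde b-b)(X_s)|ds$. Lemma \ref{smoothing}.(2), applied conditionally on $\F_0$ with $\kappa=0$, gives the last bound by Jensen's and Minkowski's inequalities. For $\widetilde b=b(.-y)$, it yields $\|f_b(.-y)-f_b\|\le C|y|$, which is the second bound.
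\end{proof}

The last lemma of this section counts the visits of $X$ to a level $j\in\mathbb N=\{0,1,\dots\}$ during which the path is not too irregular. Set $\pp_j:=\PP(X_0\ge j)$ and, for $k\in\mathbb Z$,
\begin{align*}
\Xi_k&:=\Big(\sum_{l\ge0}(1+l)^{-1-a}\|X\|_{\alpha,k-l}^2\Big)^{1/2},\\
\Theta_k&:=|W_{k+1}-W_k|+\sup_{t\in[k+1/2,k+1]}\left|\int_{-\infty}^k(t-s)^{a-1}dW_s\right|.
\end{align*}
Gaussian bounds on $f_b$ are due to Li et al. \cite{LPS22}. We include the short proof of the uniform tail bounds that we need.

\begin{lemma}\label{visits}
The following holds uniformly in $b\in\D_1$ and $j\in\mathbb N$.
\begin{enumerate}
\item $ce^{-Cj^2}\le\pp_j\le Ce^{-cj^2}$, and $f_b\le C\pp_j^{(1+\gamma)/2}$ a.e. on $[j,\infty)$.
\item There is a constant $\mathfrak c_1$ such that, for any set $\mathcal K$ of $K$ integers, the events
\[
\Omega_{j,k}:=\{|X_{k+1}-j|\le2,\ \Xi_k+\Theta_k\le\mathfrak c_1(1+j)\}\in\F_{k+1}
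\]
satisfy
\[
\PP\Big(\sum_{k\in\mathcal K}\mathbf 1_{\Omega_{j,k}}<cK\pp_j\Big)\le\frac{C}{K\pp_j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1.} The sequences $(X_{k+1})_k$, $(\Xi_k)_k$ and $(\Theta_k)_k$ are $C$-Lipschitz functionals of $W$ for the $\ell^q$ distance. Indeed, let $d$ be the change of $X$ under a shift by $v$. By (\ref{HL}) and (\ref{comparison}), $\|d\|_q+\|\dot d\|_q\le C\|v\|$. Since $1-1/q>\alpha$, Sobolev's embedding gives $\sum_k\|d\|_{\alpha,k}^q\le C\|v\|^q$. This settles the first sequence, and the second one by Young's inequality in $\ell^{q/2}$. The change of $\Theta_k$ is at most
\[
C\int_{-\infty}^{k+1}(k+2-s)^{a-1}|v(s)|ds\le C\inf_{[k+1,k+2]}\mathcal I|v|,
\]
and (\ref{HL}) applies again. Note also that $\E(\Xi_0^2+\Theta_0^2)\le C$.

\textbf{Step 2.} The upper bound on $\pp_j$ follows from (F2). Write $X_1=\Phi(\zeta)$ as in Lemma \ref{smoothing}, and let $G(z):=\PP(\zeta\ge z)$. Then
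\[
\PP(X_1\ge x)=\E[G(\Phi^{-1}(x))]
\quad\text{and}\quad
f_b(x)\le C\,\E[e^{-\Phi^{-1}(x)^2/2}].
\]
Since $e^{-z^2/2}\le CG(z)^{(1+\gamma)/2}$, Jensen's inequality gives the bound on $f_b$. Since $\E(\Phi(0)^2)\le C$, we have $|\Phi^{-1}(x)|\le C(1+|x|)$ with probability at least $1/2$. This gives the lower bound on $\pp_j$, and also $\PP(X_0\le-1)\ge c$.

\textbf{Step 3.} Apply (F2) to $X_0$, with $\chi$ equal to $0$ below $j-1$ and to $1$ above $j$:
\[
c\pp_j\le\PP(X_0\le j-1)\pp_j\le{\rm var}(\chi(X_0))\le C\,\PP(|X_0-j|\le1).
\]
By (F2) and Step 2, we can choose $\mathfrak c_1$ so that $\PP(\Xi_0+\Theta_0>\mathfrak c_1(1+j)-1)\le\PP(|X_0-j|\le1)/2$ for every $j$. Let
\[
\chi_k:=\big[1-(|X_{k+1}-j|-1)_+-(\Xi_k+\Theta_k-\mathfrak c_1(1+j)+1)_+\big]_+
\]
and $F:=(\sum_{k\in\mathcal K}\chi_k^q)^{1/q}$. Then $\chi_k\le\mathbf 1_{\Omega_{j,k}}$ and $\PP(\chi_k=1)\ge c\pp_j$, so $\E(F^q)\ge cK\pp_j$. By Step 1, $F$ is $C$-Lipschitz, so $\E(|F-\E(F)|^q)\le C$. If $K\pp_j$ exceeds a large constant, it follows that $\E(F)\ge c(K\pp_j)^{1/q}$, and Markov's inequality gives $\PP(F\le\E(F)/2)\le C/(K\pp_j)$. Otherwise the claim is trivial.
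\end{proof}

\section{Minimax lower bound}\label{s_lower}
The lower bound comes from two smooth drifts, one of which is linear.

\begin{theorem}\label{lower}
For every $T\ge1$, $\rho\in[0,\infty]$ and every estimator $\widehat f$ based on $(X_t)_{t\in[0,T]}$,
\[
\sup_{b\in\D_\rho\cap C^\infty(\R)}\E(\|\widehat f-f_b\|^2)\ge c\,r_\rho(T).
\]
The same holds for the norm of $\mathbb L^2(I)$, where $I$ is any interval of positive length, with $c$ depending also on $I$.
\end{theorem}
\begin{proof}
Let $\theta:=(\mm+\MM)/2$ and $b_0:=-\theta{\rm Id}$. Let $\psi:\R\to[0,1]$ be smooth, supported in $[-1,1]$, with $\psi(0)=1$. For a small constant $\eps_0\le\theta\wedge1$, set
\[
h:=\eps_0\min\{T^{H-1},T^{-\gamma/2}\},\quad
\eps:=\eps_0h,\quad
g:=\eps(1-\psi(./h)),\quad b_1:=b_0+g.
\]
Then $b_1\in\D_0$ if $\eps_0\|\psi'\|_\infty\le(\MM-\mm)/2$. Let $Y$ and $X$ be the stationary solutions for $b_0$ and $b_1$, driven by the same noise. They satisfy
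\begin{equation}\label{XY}
X_t-Y_t=\int_{-\infty}^te^{-\theta(t-s)}g(X_s)ds.
\end{equation}
In particular, $|X-Y|\le\eps/\theta\le h$, and $X-Y$ is $2\eps$-Lipschitz.

\textbf{Step 1: separation.} Fix a smooth function $\varphi$, with compact support in $I$, such that $\E(\varphi'(Y_0))>0$. Since $\E(\psi(X_s/h))\le\PP(|Y_0|\le2h)\le Ch$, Equation (\ref{XY}) gives $\E|X_0-Y_0-\eps/\theta|\le C\eps h$. By Taylor's formula, for $\eps_0$ small enough,
\[
\int_I\varphi(f_{b_1}-f_{b_0})\ge\frac\eps\theta\E(\varphi'(Y_0))-C\eps h-C\eps^2\ge c\eps.
\]
So the two densities are at distance at least $c\eps$ in $\mathbb L^2(I)$.

\textbf{Step 2: divergence.} Consider the adapted process
\[
\kappa_t:=g(X_t)\mathbf 1_{[-1,T]}(t)+D\mathbf 1_{[-1,0]}(t),
\qquad
D:=\frac{\int_{-\infty}^{-1}e^{\theta s}g(X_s)ds}{\int_{-1}^0e^{\theta s}ds}.
\]
Then $|D|\le C\eps$, and $X_t=Y_t+\int_{-\infty}^te^{-\theta(t-s)}\kappa_sds$ for $t\in[0,T]$. Set
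\[
[\kappa]^2:=\iint_{\R^2}\frac{|\kappa_t-\kappa_s|^2}{|t-s|^{2H}}dsdt,
\]
which is shown below to have finite mean. Let $\Gamma(1+a)v$ be the left-sided fractional derivative of order $a$ of $\kappa$. Then $v$ is adapted, vanishes before time $-1$, and $\mathcal Iv=\kappa$. Since $2H=1+2a$, Plancherel's formula gives $\|v\|^2=C[\kappa]^2$. On $[0,T]$, $X$ is thus obtained from $Y$ by shifting $W$ by $v$. By (F1), the divergence ${\rm KL}$ of the law of $X_{|[0,T]}$ with respect to that of $Y_{|[0,T]}$ is at most $C\E([\kappa]^2)$.

Let $F_t:=\psi(X_t/h)$. We have $[\mathbf 1_J]^2=C|J|^{2-2H}$ for any bounded interval $J$, and $|F|\le1$. So, by stationarity,
\[
\E([\kappa]^2)\le C\eps^2\left(T^{2-2H}+T\int_0^\infty\E(|F_u-F_0|^2)u^{-2H}du\right).
\]
If $F_u\neq F_0$, then $|Y_0|\le2h$ or $|Y_u|\le2h$, and both events have probability at most $Ch$. For $u\le1$, Gaussian regression shows that the conditional second moment of $Y_u-Y_0$ given either event is at most $Cu^{2H}$. Since $|F_u-F_0|\le C(|Y_u-Y_0|+2\eps u)/h$, we get
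\[
\E(|F_u-F_0|^2)\le Ch\min\{1,u^{2H}h^{-2}\}\ ;\ \forall u>0.
\]
Therefore
\[
{\rm KL}\le C\eps^2(T^{2-2H}+Th^{1/H-1})\le C(h^2T^{2-2H}+Th^{1+1/H})\le C.
\]

\textbf{Step 3: conclusion.} By the two-point bound (Tsybakov \cite{T09}, Theorem 2.2), the larger of the risks at $b_0$ and $b_1$ is at least $c\eps^2e^{-{\rm KL}}\ge c\min\{T^{2H-2},T^{-\gamma}\}$. Now take instead the constant function $g=\eps:=\eps_0\min\{T^{H-1},\rho\}$, so that $b_1\in\D_\rho$. Steps 1 and 2 remain valid with the terms involving $\psi$ removed, and give the bound $c\min\{T^{2H-2},\rho^2\}$. The sum of the two minima is at least $r_\rho(T)$.
\end{proof}

\section{The rate of the projection estimators}\label{s_proj}
We first remove the factor $mL(m)$ from the variance bound of \cite{M21}, at the price of the usual term $m/n$. As in \cite{BKPV20,ANPS24}, the proof conditions on the past of $W$. Here this is done at dyadic lags.

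\begin{proposition}\label{projection_upper}
Let $b\in\D_\infty$, and let $\widehat f$ be the projection estimator associated with a finite or countable orthonormal family $(\varphi_j)$ of $\mathbb L^2(\R)$ such that $\sum_j\E(\varphi_j(X_0)^2)<\infty$. Then
\[
\E(\|\widehat f-\E(\widehat f)\|^2)\le CT^{2H-2}+\frac2n\sum_j\E(\varphi_j(X_0)^2).
\]
For the estimator (\ref{projection}), this is at most $C(T^{2H-2}+m/n)$. For the sine cardinal basis of the functions with spectrum in $[-\pi n^{1/3},\pi n^{1/3}]$,
\[
\E(\|\widehat f-f_b\|^2)\le C(T^{2H-2}+n^{-2/3}).
\]
\end{proposition}
\begin{proof}
Let $p_{t,u}$ be the density of $X_t$ given $\F_{t-u}$, and $V(u):=\E(\|p_{t,u}-f_b\|^2)$. To bound $V$, we may translate $X$ and assume $b(0)=0$. By Lemma \ref{smoothing}.(1), $V(u)\le Cu^{-H}$ for $u\le2$.

For $u\ge2$, let $\widetilde X$ be driven by a Brownian motion $\widetilde W$ having the increments of $W$ after time $0$ and an independent past. After time $0$, the two equations differ by $\kappa_tdt$, where $\kappa_t=a\int_{-\infty}^0(t-s)^{a-1}d(\widetilde W-W)_s$ has variance $Ct^{2H-2}$. By (\ref{comparison}), $\E(|\widetilde X_t-X_t|^2)\le Ct^{2H-2}$ for $t\ge1$. The densities of $X_u$ and $\widetilde X_u$ given both pasts are independent copies of $p_{u,u}$. So Lemma \ref{smoothing}.(2) on $[u-1,u]$ and Jensen's inequality give $V(u)\le Cu^{2H-2}$.

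Let $u_l:=2^l\Delta$, and let $L$ be the first index such that $u_L\ge T$. The variable $p_{t,u_l}-p_{t,u_{l+1}}$ is $\F_{t-u_l}$-measurable, is centered given $\F_{t-2u_l}$, and has mean squared norm at most $V(u_l)$. Two such variables at times distant by at least $u_l$ are therefore orthogonal. Hence
\[
\E\left(\Big\|\frac1n\sum_{i=1}^np_{t_i,\Delta}-f_b\Big\|^2\right)^{1/2}
\le\sum_{l<L}\left(\frac{2u_lV(u_l)}T\right)^{1/2}+V(u_L)^{1/2}\le CT^{H-1}.
\]
For each $j$, the variables $\varphi_j(X_{t_i})-\int\varphi_jp_{t_i,\Delta}$ are martingale differences. The first claim follows by Bessel's inequality, and the second one from $\|f_b\|_\infty\le C$. For the sine cardinal basis, $\sum_j\varphi_j^2=n^{1/3}$, and the squared bias is at most $Cn^{-2/3}$ because $\|f_b'\|\le C$.
\end{proof}

Conversely, even an oracle choice of $m$ does not improve on $T^{2H-2}$.

\begin{proposition}\label{projection_lower}
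Let $I$ be an interval of positive length and $(\varphi_j)_{j\ge1}$ an orthonormal basis of $\mathbb L^2(I)$. There are $\theta\in[\mm,\MM]$ and $c>0$, depending also on the basis, such that for $b=-\theta{\rm Id}\in\D_0$ and $T$ large enough,
\[
\E\Big(\inf_{m\ge1}\|\widehat f_m-f_b\mathbf 1_I\|^2\Big)\ge cT^{2H-2}.
\]
\end{proposition}
\begin{proof}
In this proof, the constants may depend on the basis. The density $f_b$ is centered Gaussian, with variance proportional to $\theta^{-2H}$. By completeness and continuity, there is $j$ such that $\E(\varphi_j(X_0)X_0)\neq0$ for all $\theta$ in a subinterval of $[\mm,\MM]$. The corresponding densities are linearly independent on $I$. So, for one of them, $f_b\mathbf 1_I$ is at distance $\eta>0$ from ${\rm span}(\varphi_1,\dots,\varphi_{j-1})$. With $\nu:=n^{-1}\sum_i\varphi_j(X_{t_i})-\E(\varphi_j(X_0))$, it follows that
\[
\|\widehat f_m-f_b\mathbf 1_I\|\ge|\nu|\wedge\eta\ ;\ \forall m\ge1.
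\]
The process $X$ is Gaussian, with covariance (see \cite{CKM03})
\[
\E(X_0X_t)=C\iint_{\R_+^2}e^{-\theta(r+r')}|t+r-r'|^{2H-2}drdr'\asymp(1+|t|)^{2H-2}.
\]
So $\overline X:=n^{-1}\sum_iX_{t_i}$ has standard deviation of order $s:=T^{H-1}$, and a Hermite expansion gives $\E(\nu^2)\le Cs^2$. By Gaussian regression, $\E(\nu\overline X)=\E(\varphi_j(X_0)X_0)\E(\overline X^2)/\E(X_0^2)$. Splitting according to whether $|\nu|\le\eta$, H\"older's inequality yields
\[
cs^2\le\E|\nu\overline X|\le Cs\,\E[(|\nu|\wedge\eta)^2]^{1/2}+Cs^2\,\PP(|\nu|>\eta)^{1/4}.
\]
The last probability is at most $Cs^2/\eta^2$, which tends to $0$.
\end{proof}

\section{An estimator reaching the lower bound}\label{s_upper}
Until Theorem \ref{upper}, we assume that $b\in\D_1$, that $\Delta\le T^{-2}$, and that $T$ exceeds a large constant $T_0$. By stationarity, we may take the observation times to be $0,\Delta,\dots,T-\Delta$. We first turn the data into a regression model with independent errors. Then we bound from below the information that this model carries on $b(x)-b(j)$, for $x\in[j,j+1]$.

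Let $\delta\in[1/T,2/T]$ be a multiple of $\Delta$, and set
\[
s_i:=i\delta,\qquad\mathcal K:=\mathbb Z\cap[T/2,T-2],\qquad J_k:=\{i:k<s_i\le k+1\}.
\]
Unless a range is given, $i$ runs over $\bigcup_{k\in\mathcal K}J_k$. Let $\V$ be the Hilbert space of locally absolutely continuous functions $g$ such that
\[
\|g\|_\V^2:=g(0)^2+\int_\R\frac{g'(x)^2}{1+x^2}dx<\infty.
\]
It contains the Lipschitz functions, and we identify it with its dual. Write $(1-z)^a=\sum_{l\ge0}\pi_lz^l$. Recall that $\sum_l\pi_l=0$ and $\pi_l=l^{-1-a}/\Gamma(-a)+O(l^{-2-a})$. The regressors are the observable, $\F_{s_i}$-measurable linear forms
\[
A_i(g):=\delta^{1-H}\sum_{l=0}^i\pi_lg(X_{s_{i-l}})\ ;\ g\in\V.
\]

\begin{lemma}\label{regression}
There are statistics $y_i$ such that
\[
y_i=A_i(b)+\xi_i+e_i,\qquad\E\Big(\sum_ie_i^2\Big)\le C,
\]
where $\xi_i$ is standard Gaussian, $\F_{s_{i+1}}$-measurable and independent of $\F_{s_i}$. Moreover, $\sum_{i\in J_k}\|A_i\|_\V^2\le C(1+\Xi_k)^4$ for every $k\in\mathcal K$.
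\end{lemma}
\begin{proof}
Since $\Gamma(1+a)<1$, there is a smooth $w$, compactly supported in $(0,1)$, such that $\|w\|=1$ and $\int w=\Gamma(1+a)$. Let
\[
\phi(t):=-\frac1{\Gamma(1+a)\Gamma(1-a)}\int_t^\infty(s-t)^{-a}w'(s)ds.
\]
This is a multiple of the right-sided fractional derivative of $w$, and it satisfies $a\int_s^\infty(t-s)^{a-1}\phi(t)dt=w(s)$. It is smooth, vanishes on $[1,\infty)$ and has integral zero. As $t\to-\infty$, $\phi(t)=|t|^{-1-a}/\Gamma(-a)+O(|t|^{-2-a})$ and $\phi'(t)=O(|t|^{-2-a})$. With $\phi_i(t):=\delta^{-H}\phi((t-s_i)/\delta)$, the variable
\[
\xi_i:=\sigma\int_\R\phi_idB=\delta^{-1/2}\int_\R w((s-s_i)/\delta)dW_s
\]
has the required properties. Let $\overline\phi_i(t):=\phi_i(\Delta\lfloor t/\Delta\rfloor)$ and $y_i:=\int_0^\infty\overline\phi_idX$, which is a function of the observations. There are at most $T^2$ indices $i$, each of order $T^2$. So it suffices to prove that each $e_i$ is $O(1/T)$ in $\mathbb L^2(\PP)$.

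By (\ref{HL}), the $\mathbb L^2(\PP)$ norm of $\sigma\int_0^\infty\overline\phi_idB-\xi_i$ is at most
\[
C\|\overline\phi_i-\phi_i\|_{1/H}+C\|\phi_i\mathbf 1_{\R_-}\|_{1/H}\le C\Delta/\delta+Ci^{-1/2}\le C/T.
\]
In the drift term, replacing $\overline\phi_i$ by $\phi_i$ costs at most $C\Delta/\delta$. What remains is $\delta^{1-H}\int_{-i}^1\phi F$, where $F(t):=b(X_{s_i+\delta t})$. By (\ref{moments}), $F(t)$ is $O(1)$ and $F(t)-F(t')$ is $O(\delta^H|t-t'|^H)$ in $\mathbb L^2(\PP)$. The function $\chi:=\phi-\sum_l\pi_l\mathbf 1_{[-l,1-l)}$ has integral zero, and $|\chi(t)|\le C(1+|t|)^{-2-a}$. Therefore
\begin{multline*}
\int_{-i}^1\phi F-\sum_{l=0}^i\pi_lF(-l)\\
=\int_{-i}^1\chi\,(F-F(0))-F(0)\int_{-\infty}^{-i}\chi+\sum_{l=0}^i\pi_l\int_{-l}^{1-l}(F-F(-l))
\end{multline*}
is $O(\delta^H)$ in $\mathbb L^2(\PP)$. Multiplying by $\delta^{1-H}$ proves the first claim.

If $\|g\|_\V\le1$, then $|g(x)-g(y)|\le(1+|x|+|y|)|x-y|^{1/2}$ and $|g(x)|\le C(1+|x|)^2$. For $i\in J_k$, write
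\[
\delta^{H-1}A_i(g)=\sum_{l=1}^i\pi_l[g(X_{s_{i-l}})-g(X_{s_i})]-g(X_{s_i})\sum_{l>i}\pi_l.
\]
Since $\alpha/2>a$, the terms with $l\delta\le1$ contribute at most
\[
C(1+\Xi_k)^2\sum_{l\le1/\delta}l^{-1-a}(l\delta)^{\alpha/2}\le C\delta^a(1+\Xi_k)^2.
\]
The other terms of the first sum, grouped according to the unit interval containing $s_{i-l}$, obey the same bound by the definition of $\Xi_k$. So does the last term, because $i^{-a}\le\delta^a$. Hence $\|A_i\|_\V\le C\delta^{1/2}(1+\Xi_k)^2$.
\end{proof}

The next lemma is a lower bound on the conditional law of two nearby values of $X$. Its cost is only exponential in $j$, so the Gaussian tails of $f_b$ will absorb it. For $r>0$, let $\mathcal R_{j,r}:=\{(x,y)\in[j,j+2]^2:|x-y|\le r\}$.

\begin{lemma}\label{twopoints}
There are constants $\mathfrak c_2,\mathfrak c_3>0$ with the following property. Let $j\in\mathbb N$, $\tau:=\mathfrak c_2(1+j)^{-1/(1+\alpha-2H)}$ and $\Omega'_{j,k}:=\{\Xi_k\le\mathfrak c_3(1+j)\}$. If $k+1-\tau\le s<t\le k+1$ and $r:=(t-s)^H$, then almost surely, for every Borel function $\Psi\ge0$,
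\[
\E(\mathbf 1_{\Omega'_{j,k}}\Psi(X_s,X_t)|\F_k)\ge ce^{-Cj}\,\PP(\Omega_{j,k}|\F_k)\,\frac1r\iint_{\mathcal R_{j,r}}\Psi.
\]
\end{lemma}
\begin{proof}
Take $k=0$ and $u:=t-s$. Since $1+\alpha-2H$ is smaller than both $\alpha$ and $1-H$, we can choose $\mathfrak c_2\le1/2$ so that $(1+j)\tau^{1+\alpha-2H}$, $(1+j)\tau^\alpha$ and $(1+j)\tau^{1-H}$ are as small as needed. Consider the unit vectors
\[
v_1:=\mathbf 1_{[0,1]}
\quad\text{and}\quad
v_2:=\varsigma^{-1}[(t-.)_+^a-(s-.)_+^a]\mathbf 1_{[0,1]},
\]
where the normalizing constant satisfies $\varsigma\asymp u^H$. Their scalar product $\varrho$ is $O(u^{1-H})$. Decompose $dW=dW^\perp+(z_1v_1+z_2v_2)dt$, where the Gaussian vector $z=(z_1,z_2)$ is independent of $W^\perp$, and freeze $W^\perp$. This also freezes $\F_0$. In terms of $\zeta_l:=\int v_ldW$, that is $\zeta_1=z_1+\varrho z_2$ and $\zeta_2=z_2+\varrho z_1$, the density of $z$ is
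\begin{equation}\label{density_z}
\frac{\sqrt{1-\varrho^2}}{2\pi}\exp\left(-\frac{\zeta_1^2}2-\frac{(\zeta_2-\varrho\zeta_1)^2}{2(1-\varrho^2)}\right).
\end{equation}

\textbf{Step 1: dependence on $z$.} Let $\lambda d$ be the change of $X$ when one coordinate of $z$ increases by $\lambda$. For $z_1$, (\ref{comparison}) gives
\begin{equation}\label{move1}
c\le d_s\le C,\qquad|d_t-d_s|\le Cu,\qquad\|d\|_{\alpha,0}\le C.
\end{equation}
For $z_2$, the noise changes by $\lambda\Lambda$, where $\Lambda(p):=\int_0^p(p-.)^av_2$, and $\Lambda(t)-\Lambda(s)=\varsigma$. The kernels of the increments of $\sigma B$ are nonnegative. So, for $0\le p'<p\le1$,
\begin{align*}
0\le\Lambda(p)-\Lambda(p')&\le\varsigma^{-1}\sigma^2\,{\rm cov}(B_p-B_{p'},B_t-B_s)\\
&\le C\min\{|p-p'|^H,u^{1-H}|p-p'|^{2H-1}\}.
\end{align*}
Since $2H-1<\alpha<H$, (\ref{comparison}) now gives
\begin{equation}\label{move2}
\sup_{[0,1]}|d|\le Cu^{1-H},\qquad|d_t-d_s-\varsigma|\le Cu^{2-H},\qquad\|d\|_{\alpha,0}\le Cu^{H-\alpha}.
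\end{equation}
For any $x$, the set $\{z:X_s=x\}$ is therefore the graph of a $Cu^{1-H}$-Lipschitz function $z_2\mapsto z_1$. Along this graph, $(X_t-X_s)/\varsigma$ has slopes in $[1/2,2]$ as a function of $z_2$. Thus $z\mapsto(X_s,X_t)$ is a Lipschitz bijection of $\R^2$, and its Jacobian determinant is at most $Cr$ in absolute value.

\textbf{Step 2: the preimage of $(x,y)\in\mathcal R_{j,r}$.} Call it $z^*$, and let $z$ be any point at which $\Omega_{j,0}$ holds. At $z$, we have $|X_s-x|\le5$ and $|X_t-X_s|/\varsigma\le C(1+j)u^{\alpha-H}$. We reach $z^*$ from $z$ by moving $z_1$ until $X_s=x$, and then following the graph above. This gives
\[
|z_2^*-z_2|\le C(1+j)u^{\alpha-H}
\quad\text{and}\quad
|z_1^*-z_1|+|\zeta_1^*-\zeta_1|\le C+C(1+j)u^{1+\alpha-2H}\le C.
\]
By (\ref{move1}) and (\ref{move2}), the path changes by at most $C(1+j)$ for $\|.\|_{\alpha,0}$. So $\Omega'_{j,0}$ holds at $z^*$ if $\mathfrak c_3$ is large enough.

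At $z^*$, the increment $y-x$ is the sum of $\varsigma\zeta_2^*$, of the drift term, and of the contribution of $W$ before time $0$. The last two are at most $C(1+j)u$, by $\Omega'_{j,0}$ and by the bound on $\Theta_0$ at $z$. Hence $|\zeta_2^*|\le C$. Also $|\zeta_1|\le\Theta_0\le C(1+j)$ at $z$, so $|\varrho\zeta_1^*|\le C$. The density (\ref{density_z}) at $z^*$ is thus at least $ce^{-Cj}e^{-\zeta_1^2/2}$.

Take the supremum over $z$. The variable $\zeta_1$ is standard Gaussian and independent of $W^\perp$, and $\PP(|\zeta_1|\ge p)\le e^{-p^2/2}$. So the density at $z^*$ is at least $ce^{-Cj}\PP(\Omega_{j,0}|W^\perp)$. It remains to change variables from $z$ to $(X_s,X_t)$, and to take the conditional expectation given $\F_0$.
\end{proof}

\begin{lemma}\label{energy}
Let $j\in\mathbb N$ with $j\le\log T$, $x\in[j,j+1]$, $\eps\in[T^{-1/2},\MM]$ and $k\in\mathcal K$. If $g$ is an $\F_k$-measurable, $\MM$-Lipschitz function such that $g(x)-g(j)\ge\eps$, then
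\[
\mathcal E:=\E\Big(\mathbf 1_{\Omega'_{j,k}}\sum_{i\in J_k}A_i(g)^2\Big|\F_k\Big)\ge ce^{-Cj}\eps^{1+1/H}\,\PP(\Omega_{j,k}|\F_k).
\]
\end{lemma}
\begin{proof}
We work on the event where $P:=\PP(\Omega_{j,k}|\F_k)>0$. Powers of $1/\tau$ will be absorbed in $Ce^{Cj}$.

\textbf{Step 1.} Let $F_i:=g(X_{s_i})$ for $i\ge0$, $F_i:=0$ for $i<0$, and let $u=l\delta\le\tau/2$ with $l\ge1$. The sequence $(F_i-F_{i-l})_{i\ge0}$ is the convolution of $(\delta^{H-1}A_i(g))_{i\ge0}$ with the Taylor coefficients of $(1-z^l)(1-z)^{-a}$. This function is bounded by $2l^a$ on the unit disc, because $|1-z^l|\le2\wedge(l|1-z|)$. Let $\varkappa_i$ be the part of the convolution coming from the indices that precede $J_k$. It is $\F_k$-measurable, and Parseval's formula gives
\[
\sum_{i\in J_k}|F_i-F_{i-l}-\varkappa_i|^2\le\frac{4u^{2H-1}}\delta\sum_{i\in J_k}A_i(g)^2.
\]
Since $\delta\le\tau/4$ for $T\ge T_0$, Lemma \ref{twopoints} applies to at least $\tau/(4\delta)$ pairs $(s_{i-l},s_i)$, with $r=u^H$. By symmetry, $g(y)-g(y')$ has integral zero on $\mathcal R_{j,r}$, so subtracting $\varkappa_i$ can only increase the integral of its square. Therefore
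\begin{equation}\label{besov}
\iint_{\mathcal R_{j,r}}|g(y)-g(y')|^2dydy'\le Q^2r^{3-1/H},
\qquad Q^2:=Ce^{Cj}\mathcal E/P.
\end{equation}
Rounding $r^{1/H}$ up to a multiple of $\delta$ extends (\ref{besov}) to every $r\in[\delta^H,r_0]$, where $r_0:=(\tau/4)^H$.

\textbf{Step 2.} For such an $r$, take two subintervals of $[j,j+2]$, of length at least $r/2$, contained in a common interval of length $r$. By (\ref{besov}), the averages of $g$ on them differ by at most $2Qr^{(1-1/H)/2}$.

Let $r_1$ be the largest number of the form $2^{-p}r_0$, $p\ge1$, such that $\MM r_1\le\eps/4$. Then $r_1\ge cr_0\eps\ge\delta^H$ for $T\ge T_0$, because $H>1/2$ and $j\le\log T$. The averages of $g$ on $[j,j+r_1]$ and $[x,x+r_1]$ differ by at least $\eps/2$. We pass from the first interval to the second by doubling the length up to $r_0/2$, translating at most $C/r_0$ times, and halving the length down to $r_1$. Since $1-1/H<0$, summing along this chain gives
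\[
\eps/2\le CQr_0^{-1}r_1^{(1-1/H)/2}\le Ce^{Cj}Q\eps^{(1-1/H)/2},
\]
which is the claim.
\end{proof}

We can now estimate the increments of $b$. As in Donoho and Liu \cite{DL91}, the problem is reduced to excluding alternatives at distance $\eps$. The values of $\eps$ are then combined by the interval intersection rule of Goldenshluger and Nemirovski \cite{GN97}.

\begin{proposition}\label{increments}
For $j\in\mathbb N$ with $j\le\log T$, and $x\in[j,j+1]$, there is a statistic $\widehat\ell_j(x)$ such that, for every $b\in\D_1$,
\[
\E(|\widehat\ell_j(x)-(b(x)-b(j))|^2)\le Ce^{Cj}(T\pp_j)^{-\gamma}.
\]
\end{proposition}
\begin{proof}
Write $\ell(g):=g(x)-g(j)$, and fix $\eps\in[T^{-1/2},\MM]$. In Steps 1 to 3, we build a statistic $\widehat\ell_\eps\in\ell(\D_1)$ such that
\begin{equation}\label{failure}
\PP(|\widehat\ell_\eps-\ell(b)|\ge\eps)\le\frac{Ce^{Cj}}{T\pp_j\eps^{1+1/H}}.
\end{equation}

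\textbf{Step 1: the weights.} The set
\[
\mathcal G:=\{g:|g(0)|\le2,\ \|g\|_{\rm Lip}\le\MM,\ \ell(g)\ge\eps\}
\]
is closed and convex in $\V$. If it is empty, any element of $\ell(\D_1)$ satisfies (\ref{failure}), so assume that it is not. Its diameter and the norms of its elements are at most $D:=2(4+\pi\MM^2)^{1/2}$. By Lemma \ref{regression}, we can fix $R=C(1+j)^4\ge1$ such that $\sum_{i\in J_k}\|A_i\|_\V^2\le R$ on $\Omega'_{j,k}$. Let $J'_k$ be the longest initial segment of $J_k$ on which the sum of the $\|A_i\|_\V^2$ is at most $R$.

Start from a fixed $g_{\min\mathcal K}\in\mathcal G$ and define, for $k\in\mathcal K$ and $i\in J_k$,
\[
Z_i:=A_i(g_k)\mathbf 1_{i\in J'_k},\qquad
U_k:=\sum_{i\in J_k}Z_iA_i,\qquad
g_{k+1}:=\Pi_{\mathcal G}(g_k-U_k/R),
\]
where $\Pi_{\mathcal G}$ is the projection on $\mathcal G$. These quantities are observable, $g_k$ is $\F_k$-measurable, and $Z_i$ is $\F_{s_i}$-measurable. Let $S_k:=\sum_{i\in J_k}Z_i^2=U_k(g_k)$. Then $S_k\le R':=RD^2$, and $\|U_k\|_\V^2\le RS_k$ by the Cauchy--Schwarz inequality. So, for any $g\in\mathcal G$,
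\[
\|g_{k+1}-g\|_\V^2\le\|g_k-g\|_\V^2-\frac2R(S_k-U_k(g))+\frac{S_k}R.
\]
With $U:=\sum_kU_k$ and $S:=\sum_kS_k$, summing over $k$ gives the pathwise inequality
\begin{equation}\label{regret}
U(g)\ge(S-R')/2\ ;\ \forall g\in\mathcal G.
\end{equation}

\textbf{Step 2: $S$ is large.} On $\Omega'_{j,k}$, $J'_k=J_k$. By Lemma \ref{energy}, $\E(S_k|\F_k)\ge\mu\PP(\Omega_{j,k}|\F_k)$ with $\mu:=ce^{-Cj}\eps^{1+1/H}$, and we may assume that $\mu\le1$. Since $e^{y-y'}\le1+2y-y'/2$ on $[0,1]^2$,
\[
\E\left[\exp\left(\frac{\mu\mathbf 1_{\Omega_{j,k}}/4-S_k}{R'}\right)\Big|\F_k\right]\le1.
\]
With $N:=\sum_{k\in\mathcal K}\mathbf 1_{\Omega_{j,k}}$, it follows that $\PP(\mu N/4-S\ge s)\le e^{-s/R'}$ for every $s>0$. Take $s:=c\mu T\pp_j$, with $c$ small enough. By Lemma \ref{visits},
\[
\PP(S<s)\le\frac C{T\pp_j}+e^{-s/R'}\le\frac{CR'}s.
\]

\textbf{Step 3: the statistic.} Let $\beta$ be a measurable minimizer of $|U(\beta)-\sum_iZ_iy_i|$ over $\D_1$. It exists because $U$ is a finite combination of point evaluations, and $\D_1$ is compact for the locally uniform convergence. Set $\widehat\ell_\eps:=\ell(\beta)$. If $|\widehat\ell_\eps-\ell(b)|\ge\eps$, then $\beta-b$ or $b-\beta$ belongs to $\mathcal G$. By (\ref{regret}) and Lemma \ref{regression},
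\[
(S-R')/2\le|U(\beta-b)|\le2\Big|\sum_iZ_i(\xi_i+e_i)\Big|.
\]
Suppose that $s\ge2R'$. On $\{S\ge s\}$, this forces $|\sum_iZ_i\xi_i|\ge S/16$ or $\sum_ie_i^2\ge s/256$. In the first case, one of the two variables $\exp(\pm\sum_iZ_i\xi_i/16-S/512)$ is at least $e^{s/512}$, and both have mean $1$. Hence
\[
\PP(|\widehat\ell_\eps-\ell(b)|\ge\eps)\le\frac{CR'}s+2e^{-s/512}+\frac Cs\le\frac{CR'}s.
\]
This bound is trivial when $s<2R'$, and it implies (\ref{failure}).

\textbf{Step 4: all scales.} Use the levels $\eps_p:=2^{-p}\MM\ge T^{-1/2}$, $p\ge0$, and the intervals $[\widehat\ell_{\eps_p}-\eps_p,\widehat\ell_{\eps_p}+\eps_p]$. Intersect them in the order $p=0,1,\dots$, and let $\widehat\ell_j(x)$ be the midpoint of the last nonempty intersection. The first interval always contains $\ell(b)$. If $p$ is the first level that misses $\ell(b)$, the error is at most $4\eps_p$. If no level misses it, the error is at most $4T^{-1/2}$. So the mean squared error is at most
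\[
\frac{16}T+16\sum_p\eps_p^2\min\left\{1,\frac{Ce^{Cj}}{T\pp_j\eps_p^{1+1/H}}\right\}\le Ce^{Cj}(T\pp_j)^{-\gamma},
\]
because $1+1/H=2/\gamma>2$.
\end{proof}

\begin{theorem}\label{upper}
If $T\ge1$ and $\Delta\le T^{-2}$, there is an estimator $\widehat b$ with values in $\D_0$, based on $X_{t_1},\dots,X_{t_n}$, such that for every $b\in\D_\infty$,
\[
\E(\|f_{\widehat b}-f_b\|^2)\le C\left(b(0)^2+T^{-\frac{2H}{1+H}}\right).
\]
\end{theorem}
\begin{proof}
The left-hand side is bounded by Corollary \ref{stability}, so we may assume that $b\in\D_1$ and $T\ge T_0$. Set $\widehat b(0):=0$. For $0\le j\le\log T$, let $\lambda_j$ be the sum of the uniform probability on $\{j+1/n,j+2/n,\dots,j+1\}$ and the Dirac mass at $j+1$. On $[j,j+1]$, let $\widehat b-\widehat b(j)$ be the function closest to $\widehat\ell_j$ in $\mathbb L^2(\lambda_j)$ among those that vanish at $j$, are affine between grid points, and have slopes in $[-\MM,-\mm]$. For $j>\log T$, give $\widehat b$ the slope $-\mm$ on $[j,j+1]$. On $\R_-$, define $\widehat b$ by applying this construction to $-X$, whose drift $-b(-.)$ is also in $\D_1$.

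For $j\le\log T$, the interpolant of $b-b(j)$ is a competitor. So the error of $\widehat b-\widehat b(j)$ in $\mathbb L^2(\lambda_j)$ is at most twice that of $\widehat\ell_j$, and its mean square is at most $Ce^{Cj}(T\pp_j)^{-\gamma}$. The latter bound is trivial for $j>\log T$. Now add up the errors made at the integers $1,\dots,j$, and use that $(\pp_j)$ is nonincreasing and that $\widehat b-b$ is $\MM$-Lipschitz. This gives
\[
\E\left(\int_j^{j+1}(\widehat b-b)^2\right)\le Cb(0)^2+Ce^{Cj}(T\pp_j)^{-\gamma}\ ;\ \forall j\in\mathbb N.
\]
By Lemma \ref{visits}.(1),
\[
\E\left(\int_0^\infty(\widehat b-b)^2f_b\right)\le C(b(0)^2+T^{-\gamma})\sum_{j\ge0}e^{Cj}\pp_j^{(1-\gamma)/2}\le C(b(0)^2+T^{-\gamma}).
\]
The same bound holds on $\R_-$, and Corollary \ref{stability} concludes.
\end{proof}

\begin{corollary}\label{minimax}
For every $T\ge1$, $\Delta\le T^{-2}$ and $\rho\in[0,\infty]$,
\[
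c\,r_\rho(T)\le\inf_{\widehat f}\sup_{b\in\D_\rho}\E(\|\widehat f-f_b\|^2)\le C\,r_\rho(T),
\]
where the infimum is over the estimators based on $X_{t_1},\dots,X_{t_n}$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, use Theorem \ref{upper} if $\rho^2+T^{-\gamma}\le T^{2H-2}$. Otherwise use Proposition \ref{projection_upper}, in which $n^{-2/3}\le T^{-2}$.
\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The drifts used in Theorem \ref{lower} are smooth. So Corollary \ref{minimax} is unchanged if $\D_\rho$ is restricted to its $C^1$ elements, which satisfy the dissipativity assumption of \cite{M21}.
\item Take the class $\D_0$ and $\Delta\le T^{-2}$. If $H\le(\sqrt5-1)/2$, the sine cardinal projection estimator is rate optimal. If $H>(\sqrt5-1)/2$, Proposition \ref{projection_lower} shows that the estimators (\ref{projection}) in a fixed basis lose a power of $T$, and no change of penalty can repair this.
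\item In Theorem \ref{lower}, the two hypotheses are separated by the single coefficient $\int\varphi f_b$. So this smooth linear functional has the same minimax rate $r_\rho(T)$ as the whole density.
\item The condition $\Delta\le T^{-2}$ comes from Lemma \ref{regression}, and we do not claim that it is necessary. The case $H\le1/2$, and adaptation to $H$, $\sigma$, $\mm$ and $\MM$, are not treated here.
\end{enumerate}

\end{document}
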